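# Sharp Discretization Rates for the Training Targets of Functional Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional flow-matching model is trained on finitely many observations of each function, and its regression target depends on those observations. Shikhman proved that the finite targets converge in mean square to the continuum target, with a rate when the continuum velocity is globally Lipschitz. How fast do they converge without that hypothesis? We answer this for a Gaussian source independent of the data. For arbitrary linear sensors and square-integrable data, we bound the target error by the reconstruction error and a number $\delta$. This number is the Cameron–Martin cost of making the unobserved part of the data independent of the observed part. The squared error due to conditioning is of order $\delta^2$ if training stops before the final time, and of order $\delta$ otherwise. For every sensor set, the bound is within a factor of ten of the worst case. We deduce the optimal rates over all choices of $m$ linear sensors on smoothness classes, conditions under which scattered point sensors attain them, and the best power-law source covariance. We also obtain a rate for the laws of the population flows with no Lipschitz assumption, and a fixed-time bound for general couplings with a Gaussian component.

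## 1. Introduction

Functional flow matching [2] learns a velocity field that carries a source law on a function space to a data law. Let $X_t$ be the interpolation between them, $U_t$ its derivative, and $A$ a finite-rank operator that reconstructs a function from its observations. The continuum model and its implementation have different regression targets:
$$
v^\star(t,X_t)=\mathbb E[U_t\mid X_t],\qquad v_A^\star(t,AX_t)=\mathbb E[AU_t\mid AX_t].
$$
The main theorem of Shikhman [1, Theorem 5.2] states that their $L^2$ distance $e(A_m)$ tends to zero along every strongly consistent sequence $A_m$, nested or not. The theorem gives no rate. Its quantitative form [1, Corollary 5.3] assumes that $v^\star$ is globally Lipschitz. This can fail even for a Gaussian source and Gaussian data supported on a line (Remark 7.4).

The obstacle to a rate is that the unobserved part of $X_t$ may be small in norm and still carry much information about the observed part of the data. We quantify this effect for the standard model, the linear interpolation from an independent Gaussian source. Let $b(A)$ be the reconstruction error, $\Sigma$ the covariance of $AX_0$, and $[0,T]$ the training interval. We prove
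$$
e(A)\le b(A)+\min\left\{\frac{\|\Sigma\|_{\rm op}\,\delta(A)^2}{2(1-T)},\ \frac{\|\Sigma\|_{\rm HS}\,\delta(A)}{T}\right\}^{1/2}. \tag{1.1}
$$
The number $\delta(A)$, defined in (3.3), does not involve the velocity field. For data in the Cameron–Martin space of the source, it is at most the error of minimum-norm interpolation in that space.

### 1.1. Contributions

1. **A rate without regularity of the velocity.** Theorem 5.1 proves (1.1) for every finite-rank observation. The data need no density, bounded support, or moments beyond the second. Theorem 5.3 gives a matching lower bound for each observation and shows that the factor $1/2$ is optimal.

2. **Optimal rates over all linear sensors.** Suppose the source has eigenvalues $k^{-2\alpha}$ and the data have mean-square smoothness $\beta$. The best worst-case value of $e^2$ with $m$ sensors has order
$$
m^{1-2\alpha}+m^{-2(\beta-\alpha)_+}\quad(T<1),\qquad m^{1-2\alpha}+m^{-(\beta-\alpha)_+}\quad(T=1)
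$$
(Theorem 7.1). At $\beta=\alpha$, convergence for a fixed law can be arbitrarily slow.

3. **Flows and general couplings.** Theorem 6.1 compares the finite and continuum flows in Wasserstein distance on path space, with no Lipschitz assumption on either field. Proposition 5.5 gives a weaker, fixed-time target bound for any interpolation with an independent Gaussian component.

## 2. Related Work

Flow matching [3] and stochastic interpolants [4] were formulated on function spaces in [2, 5, 8]. The closest work is [1], from which we take the problem, the error $e(A)$, and the use of a regularity space for point sensors. Multilevel approximation of function-space diffusions is studied in [7]. Data in the Cameron–Martin space and data with a density relative to a Gaussian are the two classes used for well-posedness in [6]. Proposition 5.4 controls $\delta$ for data of both kinds. Yu et al. [8] hypothesize that an intermediate roughness of the noise is best. Theorem 7.1 identifies such an optimum when the criterion is the target error.

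Denoising errors are linked to information by the I-MMSE identity [9] and its mismatched version [10]. An MMSE gap integrated over signal-to-noise ratios is a mutual information [11]. Aghapour, Bayraktar and Cohen [12] use conditional mutual information to bound a score error under linear constraints. Hu et al. [13] and Liu et al. [14] use it to control denoisers that see only part of their input, and Proposition 5.5 follows that idea. Lemma 4.1 is of a different form: it integrates against the scale-invariant measure $ds/s$ and has a variance on the right-hand side. We have not seen this inequality elsewhere.

Flow convergence is proved in [1, Theorem 6.5] under Lipschitz bounds on the continuum field and, uniformly in $m$, on the finite fields. Stability of flow maps when one target is regular is proved in [15]. Those results compare paths started from the same noise. Theorem 6.1 compares path laws, which is a weaker conclusion, and needs no such regularity.

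We also use Talagrand's coupling proof of the Gaussian transport inequality [16], the duality argument for superconvergence of kernel interpolation [17], and sparse two-point priors as in [20].

## 3. Setting and notation

Let $\mathsf H$ be an infinite-dimensional separable real Hilbert space with norm $\|\cdot\|$. Let $\mathsf V$ be a separable Banach space embedded continuously and densely in $\mathsf H$. One may take $\mathsf V=\mathsf H$, or a space of continuous functions when the sensors are point values. We write $L^p$ for $L^p(\Omega;\mathsf H)$ and $|\cdot|$ for Euclidean and $\ell^2$ norms.

### 3.1. The interpolation and its targets

**Assumption 3.1 (Independent Gaussian source).** The variables $X_0,X_1\in L^2(\Omega;\mathsf V)$ are independent, $X_0$ is centered Gaussian with full support in $\mathsf V$, and
$$
X_t=(1-t)X_0+tX_1,\qquad U_t=U=X_1-X_0 .
$$

This assumption is in force except in Section 5.4. Write $\mu_t=\operatorname{Law}(X_t)$ and fix $T\in(0,1]$. We use the time change
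$$
r=\frac t{1-t},\qquad dr=\frac{dt}{(1-t)^2},\qquad R=\frac T{1-T}\in(0,\infty],\qquad \sigma=\frac1R .
$$
When $T=1$, entries of a minimum that contain $(1-T)^{-1}$ are omitted.

An *observation* is an operator $A\in\mathcal L(\mathsf V,\mathsf H)$ of finite rank $N\ge1$. With jointly Borel versions of the targets, define
$$
\begin{aligned}
e(A)^2&=\frac1T\int_0^T\mathbb E\|v_A^\star(t,AX_t)-v^\star(t,X_t)\|^2\,dt,\\
K(A)&=\frac1T\int_0^T\mathbb E\|v_A^\star(t,AX_t)-Av^\star(t,X_t)\|^2\,dt,\\
b(A)&=\|(A-I)X_0\|_{L^2}+\|(A-I)X_1\|_{L^2}.
\end{aligned}
$$
We call $K(A)$ the *conditioning defect*. Since $(A-I)v^\star(t,X_t)=\mathbb E[(A-I)U\mid X_t]$, Jensen's inequality gives
$$
\bigl|e(A)-K(A)^{1/2}\bigr|\le b(A). \tag{3.1}
$$

### 3.2. Coordinates adapted to the sensors

Let $C$ be the covariance of $X_0$ on $\mathsf H$. Its Cameron–Martin space is $\mathsf E=C^{1/2}\mathsf H$, with norm $\|f\|_{\mathsf E}=\|C^{-1/2}f\|$. We use two standard facts [19, Chapters 2–3]. First, $\mathsf E$ embeds continuously and densely in $\mathsf V$. Second, for each orthonormal basis $(g_j)$ of $\mathsf E$ there are measurable linear functionals $\widehat g_j$ such that the $G_j=\widehat g_j(X_0)$ are independent standard normals and $X_0=\sum_jG_jg_j$ almost surely in $\mathsf V$.

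Put $\mathsf E_0=\mathsf E\cap\ker A$. Density gives $A\mathsf E=A\mathsf V$, so $A$ maps the $\mathsf E$-orthogonal complement $\mathsf E_0^\perp$ bijectively onto $A\mathsf V$. Define bounded operators on $\mathsf V$ by
$$
\Pi=(A|_{\mathsf E_0^\perp})^{-1}A,\qquad Q=I-\Pi .
$$
Thus $\Pi x$ is the element of least $\mathsf E$-norm that has the same observations as $x$. On $\mathsf E$, the operator $Q$ is the orthogonal projection onto $\mathsf E_0$.

Choose the basis so that $g_1,\dots,g_N$ span $\mathsf E_0^\perp$ and
$$
\langle Ag_i,Ag_j\rangle=\lambda_j\mathbf 1_{i=j}\quad(i,j\le N),\qquad \lambda_1\ge\dots\ge\lambda_N>0. \tag{3.2}
$$
The remaining $g_j$ form an arbitrary orthonormal basis of $\mathsf E_0$. Since $AX_0=\sum_{j\le N}G_jAg_j$, the $\lambda_j$ are the nonzero eigenvalues of $\Sigma=\operatorname{Cov}(AX_0)$. We have
$$
\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}\le\operatorname{Tr}\Sigma\le\bigl(\sqrt{\operatorname{Tr}C}+b(A)\bigr)^2,
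$$
so these quantities stay bounded along any consistent sequence of observations.

### 3.3. The cost of decoupling

Set $\|x\|_{\mathsf E}=\infty$ for $x\notin\mathsf E$, and define
$$
\delta(A)^2=\inf\bigl\{\mathbb E\|QX_1-B\|_{\mathsf E}^2:\ B\text{ is $\mathsf V$-valued and independent of }AX_1\bigr\}. \tag{3.3}
$$
The infimum is over joint laws of $(X_1,B)$, so this pair may be taken independent of $X_0$. Replacing $B$ by $QB$ does not increase the cost, so we may also assume $B\in\ker A$.

The number $\delta(A)$ depends on $A$ only through its kernel. It can be small even when $X_1\notin\mathsf E$ almost surely. We omit the argument $A$ when it is fixed.

## 4. A scale-invariant inequality for Gaussian channels

Write $\operatorname{mmse}(W\mid Y)=\mathbb E|W-\mathbb E[W\mid Y]|^2$. Let $W$ be a square-integrable vector in $\mathbb R^n$ and let $G$ be an independent standard Gaussian vector. Then $\operatorname{mmse}(W\mid\sqrt sW+G)$ is nonincreasing in $s$, and the I-MMSE identity [9] states that
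$$
2I(W;\sqrt S\,W+G)=\int_0^S\operatorname{mmse}(W\mid\sqrt s\,W+G)\,ds. \tag{4.1}
$$

**Lemma 4.1 (Value of a second channel).** Let $\xi\in\mathbb R^N$ and $\theta\in\ell^2$ be square integrable, with any joint law. Let $G$ and $G'$ have independent standard normal coordinates, and let $(\xi,\theta)$, $G$, $G'$ be independent. Put $y_s=\sqrt s\,\xi+G$ and $y_s'=\sqrt s\,\theta+G'$. Then
$$
\int_0^\infty\mathbb E\bigl|\mathbb E[\xi\mid y_s,y_s']-\mathbb E[\xi\mid y_s]\bigr|^2\,\frac{ds}s\le\mathbb E|\theta-\mathbb E\theta|^2 . \tag{4.2}
$$

*Proof.* Call the expectation under the integral $h(s)$. If only the first $n$ coordinates of $y_s'$ are used, the corresponding quantity increases to $h(s)$ as $n\to\infty$, by $L^2$ martingale convergence. By monotone convergence we may therefore assume that $\theta$ and $G'$ are finite dimensional.

Orthogonality gives
$$
h(s)=\operatorname{mmse}(\xi\mid y_s)-\operatorname{mmse}(\xi\mid y_s,y_s').
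$$
Set $q(s)=\operatorname{mmse}(\theta\mid y_s,y_s')$. The noises are independent, so the chain rule gives
$$
I(\xi,\theta;y_S,y_S')=I(\xi;y_S)+I(\theta;y_S'\mid y_S),
$$
and all three terms are finite. Apply (4.1) to each term, using the conditional law of $\theta$ given $y_S$ for the last. This yields
$$
\int_0^Sh(s)\,ds=\int_0^Sq(s)\,ds-\int_0^S\operatorname{mmse}(\theta\mid y_S,y_s')\,ds .
$$
Monotonicity of the MMSE, conditionally on $y_S$, shows that the last integrand is at least $q(S)$. Let $\bar q(S)=S^{-1}\int_0^Sq$, which is locally absolutely continuous on $(0,\infty)$. For almost every $S$,
$$
\frac1{S^2}\int_0^Sh(s)\,ds\le\frac1{S^2}\left(\int_0^Sq(s)\,ds-Sq(S)\right)=-\bar q\,'(S).
$$
Integrate over $S\in(0,\infty)$. By Tonelli's theorem the left side becomes $\int_0^\infty h(s)\,ds/s$. The right side integrates to at most $\mathbb E|\theta-\mathbb E\theta|^2$, because $0\le\bar q\le\mathbb E|\theta-\mathbb E\theta|^2$. ∎

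For example, take $\xi=a\zeta$ and $\theta=u\zeta$ with $\zeta$ standard normal. Then
$$
h(s)=\frac{a^2}{1+a^2s}-\frac{a^2}{1+(a^2+u^2)s}=\frac{a^2u^2s}{(1+a^2s)(1+(a^2+u^2)s)} . \tag{4.3}
$$
The left side of (4.2) equals $a^2\log(1+u^2/a^2)$, which tends to $u^2$ as $a\to\infty$. The constant in the lemma is therefore optimal.

## 5. Finite observations and quantitative target consistency

### 5.1. The upper bound

For $d\ge0$ define
$$
\Psi(d)=\max_{u\in\mathbb R^N,\ |u|\le d}\ \sum_{j=1}^N\lambda_j\Bigl(\sqrt{u_j^2+\sigma^2}-\sigma\Bigr).
$$

**Theorem 5.1 (Quantitative target consistency).** Under Assumption 3.1, every observation with $\delta<\infty$ satisfies
$$
K\le\frac{\Psi(\delta)}T\le\min\left\{\frac{\|\Sigma\|_{\rm op}\,\delta^2}{2(1-T)},\ \frac{\|\Sigma\|_{\rm HS}\,\delta}T\right\}. \tag{5.1}
$$
Consequently (1.1) holds.

*Proof.* Write $\Pi X_1=\sum_{j\le N}\xi_jg_j$. For $0<t<1$, put $y_j=r\xi_j+G_j$ for $j\le N$. Then $AX_t=(1-t)\sum_{j\le N}y_jAg_j$, so $AX_t$ and $y$ generate the same sigma-algebra. Define
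$$
\Delta(r)=\mathbb E[\xi\mid X_t]-\mathbb E[\xi\mid y],\qquad h_j(r)=\mathbb E\,\Delta_j(r)^2 .
$$
Since $AU=(AX_1-AX_t)/(1-t)$,
$$
Av^\star(t,X_t)-v_A^\star(t,AX_t)=\frac1{1-t}\sum_{j\le N}\Delta_j(r)Ag_j .
$$
By (3.2) and the time change,
$$
TK=\sum_{j\le N}\lambda_j\int_0^Rh_j(r)\,dr. \tag{5.2}
$$

We establish two constraints on the functions $h_j$. The estimator $y_j/r$ gives the first:
$$
h_j(r)\le\operatorname{mmse}(\xi_j\mid y)\le r^{-2}. \tag{5.3}
$$

For the second, take $B\in\ker A$ with finite cost in (3.3). Write $QX_1-B=\sum_{j>N}\theta_jg_j$ and put $y_j'=r\theta_j+G_j$ for $j>N$. Almost surely in $\mathsf V$,
$$
\frac{X_t}{1-t}=\sum_{j\le N}y_jg_j+\sum_{j>N}y_j'g_j+rB .
$$
Up to null sets, $y$ is thus a function of $X_t$, and $X_t$ is a function of $(y,y',B)$. Also $B$ is independent of $(\xi,y)$, so $\mathbb E[\xi\mid y,B]=\mathbb E[\xi\mid y]$. Conditional Jensen gives
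$$
\mathbb E|\Delta(r)|^2\le\mathbb E\bigl|\mathbb E[\xi\mid y,y',B]-\mathbb E[\xi\mid y,B]\bigr|^2 .
$$
Apply Lemma 4.1 with $s=r^2$ under the conditional law given $B$. Averaging over $B$ and taking the infimum in (3.3), we obtain
$$
2\int_0^\infty\mathbb E|\Delta(r)|^2\,\frac{dr}r\le\delta^2 . \tag{5.4}
$$

Now set $u_j^2=2\int_0^\infty h_j(r)\,dr/r$, so that $|u|\le\delta$. For finite $r_0\in(0,R]$, the inequality $1\le r_0/r+(1-r_0/r)_+$ and (5.3) give
$$
\int_0^Rh_j\,dr\le\frac{r_0u_j^2}2+\int_{r_0}^R\Bigl(1-\frac{r_0}r\Bigr)\frac{dr}{r^2}=\frac{r_0}2(u_j^2+\sigma^2)+\frac1{2r_0}-\sigma .
$$
If $u_j=0$, the left side vanishes. Otherwise choose $r_0=(u_j^2+\sigma^2)^{-1/2}\le R$. In both cases
$$
\int_0^Rh_j\,dr\le\sqrt{u_j^2+\sigma^2}-\sigma,
$$
and (5.2) gives $TK\le\Psi(\delta)$.

Finally, $\sqrt{u_j^2+\sigma^2}-\sigma$ is at most $|u_j|$, and at most $u_j^2/(2\sigma)$ when $\sigma>0$. With Cauchy–Schwarz and $T\sigma=1-T$, this proves (5.1). Then (1.1) follows from (3.1). ∎

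**Remark 5.2 (Other schedules).** Inequality (5.4) does not depend on how time is parametrized. Let $X_t=c_t(X_0+r_tX_1)$ with $c_t>0$ and $r_t\ge0$ increasing, both $C^1$. The same computation gives
$$
TK\le\tfrac12\|\Sigma\|_{\rm op}\,\delta^2\sup_{t\le T}c_t^2r_t\dot r_t .
$$

### 5.2. Sharpness for every sensor set

**Theorem 5.3 (Worst-case conditioning defect).** Fix the source, the observation $A$, and $T$. Let $K^*(d)$ be the supremum of $K(A)$ over data laws with $\delta(A)\le d$. For every $d>0$,
$$
\frac{\Psi(d)}{10\,T}\le K^*(d)\le\frac{\Psi(d)}T ,
$$
and Gaussian data of finite rank suffice for the lower bound. If $T<1$, then
$$
\lim_{d\downarrow0}\frac{K^*(d)}{d^2}=\frac{\|\Sigma\|_{\rm op}}{2(1-T)} .
$$

For $T=1$ we have $\Psi(d)=\|\Sigma\|_{\rm HS}\,d$. The linear dependence on $\delta$ and the Hilbert–Schmidt norm in (5.1) are therefore both necessary.

*Proof.* The upper bounds are Theorem 5.1. Let $u$ attain $\Psi(d)$, put $a_j=(u_j^2+\sigma^2)^{1/2}$, and take
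$$
X_1=\sum_{j\le N}\zeta_j(a_jg_j+u_jg_{N+j})
$$
with independent standard normals $\zeta_j$. The choice $B=0$ shows that $\delta\le d$. The coordinate pairs $(j,N+j)$ are independent, so $h_j(r)$ is given by (4.3) with $s=r^2$.

Suppose $u_j\ne0$. Since $u_j^2\le a_j^2$ and $1/a_j\le R$,
$$
\int_0^Rh_j\,dr\ge\frac{u_j^2}{a_j}\int_0^1\frac{x^2\,dx}{(1+x^2)(1+2x^2)}=\frac{u_j^2}{a_j}\Bigl(\frac\pi4-\frac{\arctan\sqrt2}{\sqrt2}\Bigr)\ge\frac{u_j^2}{10\,a_j}.
$$
Also $u_j^2/a_j\ge u_j^2/(a_j+\sigma)=a_j-\sigma$. Summing in (5.2) proves the first claim.

For the limit, let $\zeta$ be Bernoulli with mean $p$, let $G$ be an independent standard normal, and put $\ell=2\log(1/p)$. Fix $\kappa>0$ and observe $\sqrt{\kappa\ell}\,\zeta+G$. On $\{\zeta=1\}$, the posterior log-odds of $\zeta=1$ equal
$$
(\kappa-1)\ell/2+\sqrt{\kappa\ell}\,G-\log(1-p).
$$
The MMSE equals $p$ times the conditional mean, given $\zeta=1$, of the posterior probability of $\zeta=0$. Hence, as $p\to0$,
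$$
p^{-1}\operatorname{mmse}(\zeta\mid\sqrt{\kappa\ell}\,\zeta+G)\longrightarrow\begin{cases}1,&\kappa<1,\\0,&\kappa>1.\end{cases} \tag{5.5}
$$

Fix $\varepsilon>0$, put $a=\sqrt\ell/R$, and take $X_1=a\zeta(g_1+\sqrt\varepsilon\,g_{N+1})$. Then $\delta^2\le d^2:=\varepsilon pa^2$, and $d$ tends continuously to zero with $p$. Observing $AX_t$ corresponds to $\kappa=r^2/R^2$. Observing $X_t$ corresponds to $\kappa=(1+\varepsilon)r^2/R^2$. By (5.5),
$$
h_1(r)/(pa^2)\to1\qquad\text{for }R/\sqrt{1+\varepsilon}<r<R .
$$
Fatou's lemma and (5.2) give
$$
\liminf_{d\downarrow0}\frac{TK^*(d)}{d^2}\ge\lambda_1R\,\frac{1-(1+\varepsilon)^{-1/2}}\varepsilon .
$$
Let $\varepsilon\downarrow0$ and use $R/T=1/(1-T)$. ∎

### 5.3. Bounds on the cost of decoupling

Define
$$
\eta(A)=\sup\{\|g\|:\ g\in\mathsf E_0,\ \|g\|_{\mathsf E}\le1\}.
$$
On $\mathsf E_0$ we have $g=(I-A)g$. The Hilbert–Schmidt norm of $I-A:\mathsf E\to\mathsf H$ is $\|(I-A)X_0\|_{L^2}$. Hence $\eta(A)\le b(A)$.

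**Proposition 5.4 (Three classes of data).** Let $\rho>0$ and $\nu=\operatorname{Law}(\rho X_0)$.

(i) If $X_1\in L^2(\Omega;\mathsf E)$, then $\delta^2\le\mathbb E\|QX_1\|_{\mathsf E}^2$, and $\delta(A_m)\to0$ whenever $\eta(A_m)\to0$. If $X_1=C^{(1+\vartheta)/2}W$ with $0<\vartheta\le1$, then $\delta\le\eta^\vartheta\|W\|_{L^2}$.

(ii) If $\mathrm{KL}(\mu_1\|\nu)<\infty$, then
$$
\delta^2\le2\rho^2\bigl\{\mathrm{KL}(\mu_1\|\nu)-\mathrm{KL}(A_\#\mu_1\|A_\#\nu)\bigr\}.
$$
The right side tends to zero along any sequence with $A_mx\to x$ in $\mathsf H$ for all $x\in\mathsf V$.

(iii) If $d\mu_1/d\nu\propto e^{-\Phi}$, where $\Phi$ is $L$-Lipschitz for the norm of $\mathsf H$, then $\delta\le2\rho^2L\eta$.

*Proof.* (i) The first bound is the choice $B=0$. For $f=C^{(1+\vartheta)/2}w$ and $g=Qf$, orthogonality and the spectral Hölder inequality give
$$
\|g\|_{\mathsf E}^2=\langle f,g\rangle_{\mathsf E}=\langle w,C^{\vartheta/2}C^{-1/2}g\rangle\le\|w\|\,\|g\|^\vartheta\|g\|_{\mathsf E}^{1-\vartheta}\le\eta^\vartheta\|w\|\,\|g\|_{\mathsf E}.
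$$
This proves the rate. The space $C\mathsf H$ is dense in $\mathsf E$ and each $Q_m$ is a contraction on $\mathsf E$. Thus $\eta(A_m)\to0$ implies $Q_m\to0$ strongly on $\mathsf E$, and dominated convergence gives $\delta(A_m)\to0$.

(ii) Put $x_j=\widehat g_j(X_1/\rho)$. Since $\mu_1\ll\nu$, we have $X_1=\rho\sum_jx_jg_j$ almost surely. For the same reason, the conditional law $\pi_j$ of $x_j$ given $x_1,\dots,x_{j-1}$ is almost surely absolutely continuous.

Let $z_j$ be the image of $x_j$ under the increasing map that sends $\pi_j$ to $\mathcal N(0,1)$. Then $z_j$ is standard normal and independent of $x_1,\dots,x_{j-1}$. Hence $B=\rho\sum_{j>N}z_jg_j$ has the law of $\rho QX_0$ and is independent of $AX_1$. The one-dimensional transport inequality [16] gives
$$
\mathbb E(x_j-z_j)^2\le2\,\mathbb E\,\mathrm{KL}(\pi_j\|\mathcal N(0,1)).
$$
Write $D$ for the difference of entropies in the statement. Summing over $j>N$ and using the chain rule, we get
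$$
d^2:=\mathbb E\|QX_1-B\|_{\mathsf E}^2\le2\rho^2D. \tag{5.6}
$$
Along a consistent sequence, $(A_m)_\#\mu_1$ and $(A_m)_\#\nu$ converge weakly on $\mathsf H$ to $\mu_1$ and $\nu$. Joint lower semicontinuity of relative entropy then gives $D\to0$.

(iii) The entropy is finite by Gaussian integrability. Let $Z(x)=\mathbb E\,e^{-\Phi(x+\rho QX_0)}$. Since $\Pi X_0$ and $QX_0$ are independent,
$$
D=-\mathbb E\,\Phi(X_1)-\mathbb E\log Z(\Pi X_1)\le\mathbb E\,\Phi(\Pi X_1+B)-\mathbb E\,\Phi(X_1)\le L\eta d .
$$
The first inequality is Jensen's, and the second uses $QX_1-B\in\mathsf E_0$. Together with (5.6), this gives $\delta\le d\le2\rho^2L\eta$. ∎

For $T<1$, Theorem 5.1 now gives rates in terms of the reconstruction error alone. As $b(A_m)\to0$, we have $e(A_m)=O(b(A_m)^\vartheta)$ in case (i) with $W\in L^2$, and $e(A_m)=O(b(A_m))$ in case (iii). In cases (ii) and (iii) the data lie outside $\mathsf E$ almost surely.

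### 5.4. General couplings at a fixed time

In this subsection only, let $X_t=M_t+\gamma_t\Xi$. Here $M$ is any absolutely continuous $\mathsf V$-valued process, $\gamma$ is deterministic and absolutely continuous, and $\Xi$ is independent of $M$ and has the Gaussian law of Section 3. This includes the interpolants of [4], with any coupling of the endpoints.

Fix a time at which $\gamma_t>0$ and $U_t=\dot M_t+\dot\gamma_t\Xi$ exists and is square integrable. Let $d_t$ be the infimum of $\|QM_t-B\|_{L^2(\Omega;\mathsf E)}$ over $B$ independent of $(AM_t,A\dot M_t)$.

**Proposition 5.5 (Fixed-time bound).** For $2<p\le\infty$,
$$
\|v_A^\star(t,AX_t)-Av^\star(t,X_t)\|_{L^2}\le\sqrt8\,\|AU_t\|_{L^p}\Bigl(\frac{d_t}{2\gamma_t}\Bigr)^{1-2/p}.
$$

*Proof.* Take an admissible $B\in\ker A$ with $(M,B)$ independent of $\Xi$. Put $O=(AM_t,A\dot M_t,A\Xi)$. Both $AU_t$ and $AX_t$ are functions of $O$, while $B+\gamma_tQ\Xi$ is independent of $O$. Therefore
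$$
J:=I(AU_t;X_t\mid AX_t)\le I(O;QX_t)\le\mathrm{KL}\bigl(\operatorname{Law}(O,QX_t)\,\big\|\,\operatorname{Law}(O,B+\gamma_tQ\Xi)\bigr).
$$
Given $(M,B,A\Xi)$, the variables $QX_t$ and $B+\gamma_tQ\Xi$ are translates of the same Gaussian. Data processing and the Cameron–Martin formula bound the right side by $\mathbb E\|QM_t-B\|_{\mathsf E}^2/(2\gamma_t^2)$. Hence $J\le d_t^2/(2\gamma_t^2)$.

Let $\pi$ and $\pi'$ be the conditional laws of $AU_t$ given $X_t$ and given $AX_t$. Put $\mathfrak h=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$. Then $\mathfrak h\le2$ and $\mathbb E\mathfrak h\le\mathbb E\,\mathrm{KL}(\pi\|\pi')=J$. Cauchy–Schwarz gives
$$
\Bigl\|\int w\,(\pi-\pi')(dw)\Bigr\|^2\le2\mathfrak h\int\|w\|^2(\pi+\pi')(dw).
$$
Take expectations and apply Hölder's inequality with exponents $p/(p-2)$ and $p/2$. By conditional Jensen, the result is at most $8\|AU_t\|_{L^p}^2(J/2)^{1-2/p}$. ∎

## 6. From target bounds to flow bounds

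We return to Assumption 3.1. A *continuum population flow* is a continuous $\mathsf V$-valued process with
$$
Y_t=Y_0+\int_0^tv^\star(s,Y_s)\,ds,\qquad \operatorname{Law}(Y_t)=\mu_t\quad(0\le t\le T).
$$
A *finite population flow* $Y^A$ is defined in the same way from $v_A^\star$ and $A_\#\mu_t$. By the superposition principle, $Y^A$ always exists, and $Y$ exists when $\mathsf V$ is a Hilbert space; see [1, Corollary 4.2 and Proposition 5.1] and [5]. Let $\mathcal W_2$ be the Wasserstein distance on $C([0,T];\mathsf H)$ with the supremum norm.

**Theorem 6.1 (Convergence of path laws).** If $\delta<\infty$, any such flows satisfy
$$
\mathcal W_2\bigl(\operatorname{Law}(Y^A),\operatorname{Law}(Y)\bigr)\le2b+\min\left\{\frac{T\|\Sigma\|_{\rm op}^{1/2}}{2(1-T)}\,\delta,\ \ \bigl(\|\Sigma\|_{\rm op}\operatorname{Tr}\Sigma\bigr)^{1/4}\sqrt{2\delta}\right\}.
$$

*Proof.* The integral equation, Minkowski's inequality and conditional Jensen give
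$$
\Bigl(\mathbb E\sup_{t\le T}\|(A-I)Y_t\|^2\Bigr)^{1/2}\le\|(A-I)X_0\|_{L^2}+\|(A-I)U\|_{L^2}\le2b .
$$
It remains to compare $AY$ with $Y^A$. Fix $t_0\in(0,T]$ with $t_0<1$, and put $r_0=t_0/(1-t_0)$. The variables $AY_{t_0}$ and $Y^A_{t_0}$ have the same law, so we can couple the processes to make them equal.

*Times before $t_0$.* Let $x(r)$ and $w(r)$ be the coordinates of $AY_t/(1-t)$ and $Y_t^A/(1-t)$ in the basis $(Ag_j)_{j\le N}$. In the notation of Theorem 5.1, Bayes' formula gives $\mathbb E[\xi\mid y]=D_r(y)$, where
$$
D_r(z)=r^{-1}\nabla_z\log\mathbb E\exp\bigl(r\,\xi\cdot z-r^2|\xi|^2/2\bigr).
$$
This is the gradient of a smooth convex function, so it is monotone. Since $(1-t)U+X_t=X_1$, the two flow equations become, for almost every $r$,
$$
w'=D_r(w),\qquad x'=D_r(x)+\widetilde\Delta(r).
$$
Here $\widetilde\Delta(r)$ has the law of $\Delta(r)$, because $Y_t$ has the law of $X_t$.

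Monotonicity gives $\frac12\frac d{dr}|x-w|^2\ge-|x-w|\,|\widetilde\Delta|$. As $x(r_0)=w(r_0)$, it follows that $|x(r)-w(r)|\le\int_r^{r_0}|\widetilde\Delta|$ for $r\le r_0$. By (3.2), Cauchy–Schwarz and (5.4),
$$
\mathbb E\sup_{t\le t_0}\|AY_t-Y_t^A\|^2\le\lambda_1\int_0^{r_0}r\,dr\int_0^{r_0}\mathbb E|\Delta(r)|^2\frac{dr}r\le\frac{\lambda_1r_0^2\delta^2}4 . \tag{6.1}
$$
If $T<1$, the choice $t_0=T$ gives the first entry of the minimum.

*Times after $t_0$.* Since $tU-X_t=-X_0$, the derivatives of $AY_t/t$ and $Y_t^A/t$ have the laws of $-t^{-2}\mathbb E[AX_0\mid X_t]$ and $-t^{-2}\mathbb E[AX_0\mid AX_t]$. Each has $L^2$ norm at most $t^{-2}\sqrt{\operatorname{Tr}\Sigma}$, and $\int_{t_0}^1t^{-2}dt=1/r_0$. Hence
$$
\mathbb E\sup_{t_0\le t\le T}\|AY_t-Y_t^A\|^2\le\frac{4\operatorname{Tr}\Sigma}{r_0^2}. \tag{6.2}
$$

For $\delta>0$, put $r_*^2=4\sqrt{\operatorname{Tr}\Sigma/\lambda_1}\,/\delta$. If $r_*<R$, take $r_0=r_*$. The bounds (6.1) and (6.2) then sum to $2\delta\sqrt{\lambda_1\operatorname{Tr}\Sigma}$. If $r_*\ge R$, then (6.1) with $t_0=T$ is already smaller than this. For $\delta=0$, take $t_0=T$ if $T<1$, and let $t_0\uparrow1$ otherwise. ∎

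## 7. Optimal rates on smoothness classes

Suppose that $C\phi_k=k^{-2\alpha}\phi_k$ for an orthonormal basis $(\phi_k)$ of $\mathsf H$, with $\alpha>1/2$. Let $P_m$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$. For $\beta\ge0$, let $\mathcal M_\beta$ be the set of square-integrable laws on $\mathsf V$ with
$$
\mathbb E\sum_kk^{2\beta}\langle X_1,\phi_k\rangle^2\le1 .
$$

### 7.1. The best choice of sensors

**Theorem 7.1 (Minimax target error).** With constants depending only on $\alpha$, $\beta$ and $T$,
$$
\inf_{\operatorname{rank}A\le m}\ \sup_{\mu_1\in\mathcal M_\beta}e(A)^2\asymp
\begin{cases}
m^{1-2\alpha}+m^{-2(\beta-\alpha)_+},&T<1,\\
m^{1-2\alpha}+m^{-(\beta-\alpha)_+},&T=1.
\end{cases}
$$
The projections $P_m$ attain this order. The lower bound remains true if $v_A^\star$ is replaced by any Borel function of $(t,AX_t)$, even one that depends on $\mu_1$.

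*Proof.* For $A=P_m$ we have $\Pi=P_m$, $\Sigma\le C$, and $b^2\lesssim m^{1-2\alpha}+m^{-2\beta}$. If $\beta>\alpha$, then $\delta\le m^{-(\beta-\alpha)}$, and (1.1) gives the upper bound. If $\beta\le\alpha$, use $e\le2\|U\|_{L^2}$.

For the lower bound, fix $A$ of rank at most $m$. We use one law for each term.

First take $X_1=0$. Then $v^\star(t,X_t)=-X_0$ for $t<1$, and its best approximation by a function of $AX_t$ is $-\Pi X_0$. This variable lies in a fixed subspace of dimension at most $m$. The squared error is therefore at least $\sum_{k>m}k^{-2\alpha}\gtrsim m^{1-2\alpha}$.

Next choose $g\in\ker A\cap\operatorname{span}\{\phi_2,\dots,\phi_{m+2}\}$ with $\|g\|_{\mathsf E}=1$. This is possible because the span has dimension $m+1$. With $\zeta$ standard normal, take
$$
X_1=\zeta(a\phi_1+ug),\qquad u=\tfrac12(m+2)^{-(\beta-\alpha)_+},\qquad 0<a\le\tfrac12 .
$$
This law belongs to $\mathcal M_\beta$.

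Let $F=\langle X_0,\phi_1\rangle$ and $G=\langle X_0,C^{-1}g\rangle$, both standard normal. Since $\mathbb E[GX_0]=g$, the variable $G$ is uncorrelated with $F$ and with $AX_0$. It is therefore independent of $(\zeta,F,AX_t)$. Gaussian conditioning gives
$$
(1-t)\langle v^\star(t,X_t),\phi_1\rangle=\frac{ar\{a(F+ra\zeta)+u(G+ru\zeta)\}}{1+r^2(a^2+u^2)}-(1-t)(F+ra\zeta).
$$
The term proportional to $G$ is centered and independent of the other terms and of $AX_t$. Its variance bounds from below the mean-square error of any function of $AX_t$. Integrating in time,
$$
Te(A)^2\ge\int_0^R\frac{a^2u^2r^2}{(1+r^2(a^2+u^2))^2}\,dr .
$$
For $T<1$, take $a=1/2$. The integral is at least $\frac{u^2}4\int_0^Rr^2(1+r^2)^{-2}dr$. For $T=1$, take $a=u$. The integral equals $u\int_0^\infty x^2(1+2x^2)^{-2}dx$. ∎

Thus the targets can converge uniformly over $\mathcal M_\beta$ exactly when $\beta>\alpha$. Their squared error has the reconstruction order $m^{1-2\alpha}$ exactly when $\beta\ge2\alpha-1/2$ for $T<1$, and $\beta\ge3\alpha-1$ for $T=1$.

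A rough source is harder to reconstruct, while a smooth source lets the unobserved modes reveal more about the data. For fixed $\beta>1/2$, balancing the two terms gives the best source in this family.

| Training interval | Best $\alpha$ | Worst-case order of $e^2$ |
|---|---|---|
| $T<1$ | $(2\beta+1)/4$ | $m^{-(2\beta-1)/2}$ |
| $T=1$ | $(\beta+1)/3$ | $m^{-(2\beta-1)/3}$ |

### 7.2. Point sensors

**Corollary 7.2 (Minimum-norm reconstruction).** Let $A_m=\Pi_m$ be the minimum-norm reconstruction from at most $m$ linear sensors, and suppose $\eta(A_m)\lesssim m^{-\alpha}$. Let $\beta>\alpha$, and assume that $T<1$ or $\beta\le2\alpha$. Then $A_m$ attains the order in Theorem 7.1.

*Proof.* The variables $\Pi X_0$ and $QX_0$ are independent, so $\Sigma\le C$. The sum $\sum_{j>N}\langle g_j,\phi_k\rangle^2$ is the squared norm of the functional $\langle\cdot,\phi_k\rangle$ on $\mathsf E_0$. Hence
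$$
\mathbb E\|QX_0\|^2=\sum_k\sum_{j>N}\langle g_j,\phi_k\rangle^2\le\sum_k\min\{\eta^2,k^{-2\alpha}\}\lesssim m^{1-2\alpha}.
$$
Also $\mathbb E\|QX_1\|^2\le\eta^2$ on $\mathcal M_\beta$, so $b^2\lesssim m^{1-2\alpha}$.

Proposition 5.4(i) with $\vartheta=\min\{1,\beta/\alpha-1\}$ gives $\delta\lesssim m^{-\min\{\alpha,\beta-\alpha\}}$. Now apply (1.1). When $T<1$ and $\beta>2\alpha$, the term $\delta^2\lesssim m^{-2\alpha}$ is absorbed by $m^{1-2\alpha}$. ∎

For example, take $\mathsf H=L^2(\mathbb T^n)$ and $\mathsf V=C(\mathbb T^n)$, and let $(\phi_k)$ be the real Fourier basis ordered by frequency. The source has continuous sample paths, and $\mathsf E=H^{\alpha n}(\mathbb T^n)$ with equivalent norms.

For $s>n/2$, the sampling inequality [18] states that $\|g\|_{L^2}\lesssim h^s\|g\|_{H^s}$ whenever $g$ vanishes on a set of sufficiently small fill distance $h$. Hence any $m$ points with fill distance $O(m^{-1/n})$ satisfy the hypothesis of the corollary. They need not be nested or lie on a grid.

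### 7.3. Gaussian tests

**Proposition 7.3 (Arbitrarily slow convergence).** Let $1\ge\omega_1\ge\omega_2\ge\cdots$ be positive and tend to zero. There is a Gaussian data law supported on a line in $\mathsf E$ such that
$$
b(P_m)=O(m^{1/2-\alpha}),\qquad \delta(P_m)\le\omega_m,\qquad e(P_m)\ge c_T\,\omega_m\quad\text{for all }m,
$$
where $c_T>0$ depends only on $T$.

*Proof.* Take $X_1=\zeta f$, with $\zeta$ standard normal and
$$
f=\phi_1+\sum_{k\ge2}(\omega_{k-1}^2-\omega_k^2)^{1/2}k^{-\alpha}\phi_k .
$$
Then $\|f\|_{\mathsf E}^2\le2$ and $\|f-P_mf\|_{\mathsf E}=\omega_m$, which give the first two claims. In (5.2) we may take $g_1=\phi_1$, with $\lambda_1=1$, and
$$
h_1(r)=\frac1{1+r^2\|P_mf\|_{\mathsf E}^2}-\frac1{1+r^2\|f\|_{\mathsf E}^2}\ge\frac{r^2\omega_m^2}{(1+2r^2)^2}.
$$
For an orthogonal projection, Pythagoras' theorem gives $e^2\ge K$. Integrating $h_1$ over $(0,R)$ proves the last claim. ∎

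The convergence in [1, Theorem 5.2] therefore admits no rate in terms of the reconstruction error alone. Moreover, for $T<1$ and $\omega_m\gtrsim m^{1/2-\alpha}$, this single law attains the order of (1.1) at every level.

**Remark 7.4 (No Lipschitz version).** In this example $\mathbb E[\zeta\mid X_t]=c_t\widehat f(X_t)$ for $0<t<1$, where $c_t>0$ and $\widehat f$ is the measurable linear extension of $\langle f,\cdot\rangle_{\mathsf E}$. The law $\mu_t$ is quasi-invariant under shifts by $g\in\mathsf E$. Every version of the target therefore satisfies, for $\mu_t$-almost every $x$,
$$
v^\star(t,x+g)-v^\star(t,x)=\frac{c_t\langle f,g\rangle_{\mathsf E}\,f-g}{1-t}.
$$
A Lipschitz version would make $\langle f,\cdot\rangle_{\mathsf E}$ bounded in the norm of $\mathsf H$, which means $f\in C\mathsf H$. For $f\in\mathsf E\setminus C\mathsf H$, Theorem 5.1 applies and [1, Corollary 5.3] does not.

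**Remark 7.5 (Discarding sensors).** If $\ker A\subset\ker A'$, then $e(A)\le b(A)+e(A')$. Indeed, $v_A^\star$ is within $b(A)$ of $\mathbb E[U\mid AX_t]$, and the latter approximates $v^\star$ at least as well as $v_{A'}^\star$ does.

In the noncommuting Gaussian model of [1, Section 9.2], let $A'$ retain only the completely observed pairs of coordinates. Then $\delta(A')=0$, so $e(A)\le b(A)+b(A')=O(m^{1/2-\alpha})$. This is the order found there by exact computation.

## 8. Discussion

For an independent Gaussian source, Theorems 5.1 and 5.3 determine the worst-case conditioning defect up to a factor of ten, for every sensor set, stopping time and bound on $\delta$. They make the target-refinement term in the approximation bound of [1, Proposition 7.5] explicit without assumptions on the velocity field. Theorem 7.1 shows that this term can dominate the reconstruction error for every choice of linear sensors.

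The sharp results concern the worst case under Assumption 3.1. A particular law may converge faster, and the bound gives no information when $\delta=\infty$, although the qualitative theorem of [1] still applies. We have not proved matching lower bounds for Proposition 5.5 or Theorem 6.1, and the latter does not compare flow maps at a common initial noise. We also leave open whether point sensors attain the optimal order for all $\beta>2\alpha$ when $T=1$.
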